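# Sharp overfitting rates for gradient penalties on sparse grids, and divergence of the combination technique from dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garcke and Hegland showed that a least squares fit with a gradient penalty degenerates into a constant with spikes when the data are fixed and an isotropic grid is refined. We determine the exact order of this effect on every generalised sparse grid, both for fixed and for growing data sets. It is governed by one explicit sum over the levels of the grid. We then treat the combination technique of level $n$. For fixed data and $d\ge3$ its penalised residual is of exact order $n^{-2}$, against $2^{-n(1-2/d)}$ for the Galerkin solution. For random data its expected residual is bounded uniformly in the level and the sample size if and only if $d\le3$. Optimised combination coefficients restore the Galerkin order in every dimension.

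**AMS subject classification:** 62G08, 65D10, 65N30

**Key words:** sparse grids, combination technique, regression, overfitting, discrete Sobolev inequality

## 1 Introduction

We consider the reconstruction of a function on $[0,1]^d$ from $m$ data points by minimising a functional $R$, the sum of the mean squared error and a multiple of the Dirichlet energy. For $d\ge2$ point values are not continuous on $H^1$, so the outcome depends on the discretisation in an essential way. In the method of Garcke, Griebel and Thess [8] one minimises $R$ on several anisotropic grids and adds the results with the coefficients of the combination technique [11].

Garcke and Hegland [9] analysed the limit $h\to0$ for fixed data on a full isotropic grid. For $d\ge3$ they bound the errors in the data points and the minimum of $R$ by $O(h^{d-2})$, and they conclude that the fit flattens between the points (Propositions 3–5). They bound the fit uniformly for $d\ge4$ (Lemma 4) and conjecture $R=O(1/|\log h|)$ for $d=2$. These results do not cover the anisotropic and sparse grids which the method uses. Instabilities of the combination technique were observed in experiments [7, 9] and related to angles between the partial spaces [13]. We know of no earlier proof that its residual is unbounded.

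Our first results give the sharp form of the overfitting theorem for an arbitrary downward closed set $\Lambda$ of levels. Put

$$K_\Lambda=\sum_{l\in\Lambda}2^{|l|_1-2|l|_\infty}.$$

The minimum of $R$ is of exact order $1/K_\Lambda$ for fixed data (Theorem 1) and $m/(m+K_\Lambda)$ for random data (Theorem 2). As grid and sample grow, the fit flattens if and only if $K_\Lambda/m\to\infty$. It tends to the solution of the continuous problem if and only if $K_\Lambda/m\to0$. On isotropic grids we also find the leading constants. This settles the two-dimensional conjecture and corrects two statements of [9].

The main results concern the combination technique of level $n$. For fixed data and $d\ge3$ its residual decays only like $n^{-2}$ (Theorem 3). For random data its expected residual stays bounded when $d\le3$. When $d\ge4$ the residual grows at least like $n^{d-4}\log n$ over a wide range of sample sizes, with or without noise, although the Galerkin residual tends to zero there (Theorem 4).

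Several related ideas should be credited. Upper bounds which balance sampling and discretisation errors on sparse grids are due to Bohn and Griebel [2] and Bohn [1]. For graph Laplacians the degeneracy was described by Nadler, Srebro and Zhou [15], and a threshold in the number of labels was found by Calder, Slepčev and Thorpe [4]. Our main probabilistic tool is a comparison with a weighted continuous problem, and the idea behind it is not new. A large kernel diagonal is known to act as additional regularisation [14], and weights of the same form describe the inversion bias of random sampling in Niu et al. [16]. The approximation by independent point charges comes from the theory of domains with many small holes [5, 6]. We prove the version needed here, which controls the individual residuals uniformly over all grids.

## 2 Regression with a gradient penalty on generalised sparse grids

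### 2.1 The least squares problem

Let $\Omega=[0,1]^d$ with $d\ge2$, and fix $\lambda>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ product and norm, $\|\cdot\|_1$ for the $H^1$ norm, and $\bar v=\int_\Omega v$. On $\mathbb R^m$ we use $(z,z')_m=\frac1m\sum_i z_iz_i'$ with norm $|\cdot|_m$. A function in such an expression stands for its values at the data points. For data $(x_i,y_i)_{i=1}^m$ set

$$R(f)=|y-f|_m^2+\lambda\|\nabla f\|^2,\qquad \|f\|_{RLS}^2=|f|_m^2+\lambda\|\nabla f\|^2 .$$

We use two data models.

**(F)** The data are fixed. The $x_i$ lie in $(0,1)^d$, any two of them differ in every coordinate, and the $y_i$ are not all equal.

**(R)** The $(x_i,y_i)$ are independent copies of $(X,Y)$. The variable $X$ has a density $\rho$ on $\Omega$ which is bounded above and away from zero, $Y$ is bounded, and $f_*(x)=\mathbb E[Y\mid X=x]$ is not almost everywhere constant.

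The constants in $\lesssim$ and $\asymp$ may depend on $d$ and $\lambda$, and on the data in (F) or the law of $(X,Y)$ in (R). They never depend on the grid, and in (R) they do not depend on $m$.

Let $V\subset H^1\cap C(\Omega)$ be finite dimensional and contain the constants. The minimiser $f$ of $R$ in $V$ and its residuals $r_i=y_i-f(x_i)$ satisfy

$$\lambda\langle\nabla f,\nabla v\rangle=(r,v)_m,\qquad v\in V. \tag{1}$$

Consequently

$$|r|_m^2\le R(f)=(r,y)_m\le R(0)\lesssim1. \tag{2}$$

Let $k_x\in V$ be the function of mean zero with $\langle\nabla k_x,\nabla v\rangle=v(x)-\bar v$ for $v\in V$. Put $k(x,x')=k_x(x')$ and $\kappa(x)=k(x,x)=\|\nabla k_x\|^2$. For $z\in\mathbb R^m$ define

$$\Phi z=\frac1{\lambda m}\sum_j z_jk_{x_j},\qquad (Tz)_i=(\Phi z)(x_i).$$

Then $T$ is symmetric with $(Tz,z)_m=\lambda\|\nabla\Phi z\|^2$, and (1) gives

$$f=\bar f+\Phi r,\qquad (I+T)r+\bar f\,\mathbf 1=y,\qquad (r,\mathbf 1)_m=0. \tag{3}$$

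### 2.2 Grid spaces and the combination technique

For $l\in\mathbb N_0^d$ let $V_l$ consist of the continuous piecewise multilinear functions with mesh size $2^{-l_t}$ in direction $t$. For a finite, nonempty, downward closed set $\Lambda$ let $V_\Lambda=\sum_{l\in\Lambda}V_l$. The minimisers of $R$ in these spaces are $f_l$ and $f_\Lambda$. The choice $\Lambda=\{|l|_1\le n\}$ gives the sparse grid space $V_n^{\rm s}$ and its Galerkin solution $f_n^{\rm s}$. We always take $n\ge1$. The combination technique computes

$$f_n^{\rm c}=\sum_{j=0}^{d-1}(-1)^j\binom{d-1}{j}\sum_{|l|_1=n-j}f_l\ \in V_n^{\rm s}.$$

Let $U_l=\sum_{t:\,l_t\ge1}V_{l-e_t}$, and let $Q_l$ be the $L_2$ projection onto the orthogonal complement of $U_l$ in $V_l$. We use the multilevel norm equivalence [10, 17]

$$\|v\|_1^2\asymp\sum_l4^{|l|_\infty}\|Q_lv\|^2,\qquad v\in H^1(\Omega). \tag{4}$$

We also use the inverse inequalities $\|v\|_\infty\lesssim2^{|l|_1/2}\|v\|$ and $\|\nabla v\|\lesssim2^{|l|_\infty}\|v\|$ for $v\in V_l$, which hold cell by cell.

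## 3 Asymptotics of the Galerkin solution

### 3.1 A discrete Sobolev inequality

Put $q_l=2^{|l|_1-2|l|_\infty}$, so that $K_\Lambda=\sum_{l\in\Lambda}q_l\ge1$. We write $K_l$ for the sum belonging to $V_l$ and $K_n^{\rm s}$ for that of $V_n^{\rm s}$.

Let $l_{(1)}\ge\dots\ge l_{(d)}$ be the ordered entries of $l$, and define

$$a=l_{(1)}-l_{(2)},\qquad b=l_{(2)}-l_{(3)},\qquad \sigma=l_{(3)}+\dots+l_{(d)},$$

with $l_{(3)}=\sigma=0$ if $d=2$. Writing $4^{-|l'|_\infty}\asymp\sum_{j\ge|l'|_\infty}4^{-j}$ and summing over $l'\le l$ gives

$$K_l\asymp\sum_{j\ge0}4^{-j}\prod_t2^{\min(j,l_t)}.$$

The terms equal $2^\sigma$ for $l_{(3)}\le j\le l_{(2)}$ and decrease geometrically on both sides. Hence

$$q_l=2^{\sigma-a},\qquad K_l\asymp(1+b)2^\sigma,\qquad K_{l-e_t}\asymp K_l\quad(l_t\ge1). \tag{5}$$

At most $(dj-n+1)^d$ indices have $|l|_1=n$ and $|l|_\infty=j$. For fixed $c>0$ this gives

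$$\sum_{|l|_1=n}2^{-c|l|_\infty}\asymp2^{-cn/d}. \tag{6}$$

With $p=\lfloor n/d\rfloor$ and $\mathbf p=(p,\dots,p)$ it follows that

$$K_n^{\rm s}\asymp K_{\mathbf p}\asymp\begin{cases}n,&d=2,\\ 2^{n(1-2/d)},&d\ge3.\end{cases} \tag{7}$$

For isotropic grids the following inequality is classical, see [3, 9].

**Lemma 1 (Discrete Sobolev inequality).** *On $V_\Lambda$ one has $1+\kappa(x)\asymp K_\Lambda$, uniformly in $x\in\Omega$.*

*Proof.* The number $1+\kappa(x)$ is the maximum of $v(x)^2/(\bar v^2+\|\nabla v\|^2)$ over $V_\Lambda\setminus\{0\}$, and the denominator is equivalent to $\|v\|_1^2$. By (4) and the Cauchy–Schwarz inequality,

$$|v(x)|\lesssim\sum_{l\in\Lambda}2^{|l|_1/2}\|Q_lv\|\lesssim K_\Lambda^{1/2}\|v\|_1 .$$

For the converse we superpose, over all levels, the plateau functions used in [9]. Let $\phi_{l,x}\in V_l$ equal one at the vertices of a cell containing $x$ and zero at all other nodes. It vanishes at points whose $t$-th coordinate differs from that of $x$ by at least $2^{1-l_t}$, and $|\partial_t\phi_{l,x}|\le2^{l_t}$. Therefore

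$$|\langle\phi_{l,x},\phi_{l',x}\rangle_{H^1}|\lesssim2^{|l|_\infty+|l'|_\infty}\prod_t2^{-\max(l_t,l_t')}=(q_lq_{l'})^{-1/2}\,2^{-|l-l'|_1/2}.$$

The sequence $2^{-|j|_1/2}$ is summable on $\mathbb Z^d$. For any subset $\Lambda'\subset\Lambda$ the function $v=\sum_{l\in\Lambda'}q_l\phi_{l,x}$ thus satisfies

$$v(x)=\sum_{l\in\Lambda'}q_l,\qquad \|v\|_1^2\lesssim\sum_{l\in\Lambda'}q_l. \tag{8}$$

Take $\Lambda'=\Lambda$. □

### 3.2 Overfitting for fixed data

**Theorem 1.** *Under (F), for every $d\ge2$ and every $\Lambda$,*

$$R(f_\Lambda)\asymp\max_i|y_i-f_\Lambda(x_i)|\asymp\frac1{K_\Lambda},\qquad \|f_\Lambda-\bar f_\Lambda\|_1^2\lesssim\frac1{K_\Lambda},\qquad \|f_\Lambda\|_\infty\lesssim1 .$$

*Proof.* Write $f=f_\Lambda$ and $K=K_\Lambda$. Choose $j_0$ such that all coordinate differences of distinct data points exceed $2^{1-j_0}$. Let $\Lambda'=\{l\in\Lambda:|l|_\infty\ge j_0\}$. Then $\sum_{\Lambda'}q_l\ge K-C$, with $C$ independent of $\Lambda$.

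If $K\le2C$, the upper bounds on $R$ and $r$ follow from (2). Otherwise (8) provides $v_i\in V_\Lambda$ with $v_i(x_j)=\delta_{ij}$ and $\|\nabla v_i\|^2\lesssim1/K$. Hence $R(f)\le R(\sum_i y_iv_i)\lesssim1/K$, and by (1)

$$|r_i|=\lambda m|\langle\nabla f,\nabla v_i\rangle|\lesssim1/K.$$

The bound on $f-\bar f$ follows from the Poincaré inequality.

Lemma 1 gives $|f(x)-f(x')|\lesssim(KR(f))^{1/2}$ for all $x,x'$. With $x'=x_1$ this bounds $\|f\|_\infty$. For a pair with $y_i\ne y_j$ it yields, together with (2),

$$|y_i-y_j|\le|r_i|+|r_j|+|f(x_i)-f(x_j)|\lesssim(KR(f))^{1/2}.$$

Thus $1/K\lesssim R(f)=(r,y)_m\lesssim\max_i|r_i|$. □

By (5), overfitting on anisotropic grids occurs exactly when the second largest level tends to infinity.

### 3.3 The constant between the data points

In this subsection the grid is isotropic with mesh size $h=1/N=2^{-n}$, and $f_h$ is the minimiser. Put $M(\theta)=(2+\cos\theta)/3$ and $L(\theta)=(2-2\cos\theta)/M(\theta)$. For $\theta\in[0,\pi]^d\setminus\{0\}$ and $\xi\in[0,1]^d$ let

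$$G(\theta,\xi)=\frac1{\sum_tL(\theta_t)}\prod_{t=1}^d\frac{1-2\xi_t(1-\xi_t)(1-\cos\theta_t)}{M(\theta_t)} .$$

For $d\ge3$ set $\omega_h=h^{2-d}$ and $g(\xi)=\pi^{-d}\int_{[0,\pi]^d}G(\theta,\xi)\,d\theta$. This is a positive polynomial in $\xi$ which is larger at the vertices than at the centre of the cube. For $d=2$ set $\omega_h=\ln(1/h)$ and $g=1/(2\pi)$. Braces denote the componentwise fractional part.

**Lemma 2.** *For fixed $x\ne x'$ in $(0,1)^d$ and $h\to0$,*

$$k(x,x')=o(\omega_h),\qquad \kappa(x)=\omega_h\big(g(\{x/h\})+o(1)\big).$$

*Proof.* In one dimension the interpolants of $\cos(\pi\nu x)$, $0\le\nu\le N$, diagonalise the mass and stiffness matrices. The eigenvalues are $h^{-2}L(\theta)$ with $\theta=\pi h\nu$. The $L_2$-normalised eigenfunctions $\chi_\nu$ are uniformly bounded. For $0<\nu<N$, integer $j$ and $0\le\xi\le1$,

$$\chi_\nu((j+\xi)h)=\sqrt{2/M(\theta)}\ \mathrm{Re}\big[e^{\mathrm ij\theta}(1-\xi+\xi e^{\mathrm i\theta})\big].$$

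Writing $x^{(t)}$ for the coordinates of $x$, we have

$$k(x,x')=\sum_{\nu\ne0}\frac{h^2}{\sum_tL(\pi h\nu_t)}\prod_t\chi_{\nu_t}(x^{(t)})\chi_{\nu_t}(x'^{(t)}).$$

The indices with some $\nu_t\in\{0,N\}$ contribute at most a multiple of

$$\sum_{\nu'\in\{0,\dots,N\}^{d-1}}(1+|\nu'|)^{-2}=o(\omega_h). \tag{9}$$

For the other indices we expand the real parts. This produces $4^d$ sums $\sum_\nu F(\nu)e^{\mathrm i\pi\nu\cdot\zeta}$ with $\zeta_t=\pm j_th\pm j_t'h$, where $j_th\to x^{(t)}$ and $j'_th\to x'^{(t)}$. The amplitudes satisfy $|F(\nu)|\lesssim|\nu|^{-2}$ and $|F(\nu+e_t)-F(\nu)|\lesssim|\nu|^{-3}$. If some $\zeta_t$ stays away from $2\mathbb Z$, summation by parts in $\nu_t$ bounds the sum by a multiple of (9).

For $x\ne x'$ this covers all the sums. For $x=x'$ only those with opposite signs in every coordinate remain, and they add up to

$$\sum_{\nu\in\{1,\dots,N-1\}^d}h^2G(\pi h\nu,\{x/h\}).$$

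For $d\ge3$ this is $h^{2-d}$ times a Riemann sum for $g$, which converges uniformly in $\xi$ because $G\lesssim|\theta|^{-2}$. For $d=2$ we have $G=|\theta|^{-2}+O(1)$, so the sum is $\frac1{2\pi}\ln N+O(1)$. □

**Proposition 1.** *Assume (F). Put $g_i=g(\{x_i/h\})$ and $c_h=\sum_i(y_i/g_i)\big/\sum_i(1/g_i)$. Then $\|f_h-c_h\|_1\to0$, and*

$$r_i=\frac{\lambda m}{\omega_hg_i}\big(y_i-c_h+o(1)\big),\qquad R(f_h)=\frac\lambda{\omega_h}\Big(\sum_i\frac{(y_i-c_h)^2}{g_i}+o(1)\Big).$$

*For $d\ge3$ and almost every choice of the positions, $f_h$ has no limit in $L_2$.*

*Proof.* Theorem 1 gives $r=O(1/\omega_h)$. By Lemma 2 the $i$-th row of (3) therefore reads

$$\frac{\omega_hg_i}{\lambda m}r_i+\bar f_h=y_i+o(1).$$

Divide by $g_i$, sum over $i$ and use $\sum r_i=0$. This gives $\bar f_h=c_h+o(1)$, and the asymptotic statements follow from (2) and Theorem 1.

For $d\ge3$, the constant $c_h$ is a continuous function of $(\{2^nx_i\})_{i\le m}$. This function is not constant: start from equal weights and change the weight of one $y_i$ which differs from the arithmetic mean. The doubling map on the torus of dimension $dm$ is ergodic, so almost every orbit is dense. Along such an orbit $c_h$ does not converge. □

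For $d=2$, with $\bar y$ the arithmetic mean of the labels, we obtain

$$R(f_h)\sim\frac{2\pi\lambda}{\ln(1/h)}\sum_i(y_i-\bar y)^2.$$

This is the conjecture of [9] with its exact constant. Proposition 1 also shows that the rate $|\log h|^{-2}$ stated for $d=2$ in [9, Proposition 3] must be replaced by $|\log h|^{-1}$. The limit $f_h\to\bar y$ described in [9, Section 3.4] holds for $d=2$, but fails for almost all positions when $d\ge3$.

### 3.4 Case where $m$ grows with the grid

We now assume (R), take $V=V_\Lambda$, and write

$$K=K_\Lambda,\qquad \tau=\frac m{m+K},\qquad \gamma=\frac2{d^2},\qquad \Gamma=K^{1-\gamma}.$$

Note that $\Gamma\ge1$ and

$$\tau\Gamma/m\le(m+K)^{-\gamma}=\tau^\gamma m^{-\gamma}. \tag{10}$$

**Lemma 3.** *For $v\in H^1(\Omega)$ one has $\int_\Omega v(x)^2\|k_x\|^2\,dx\lesssim\Gamma\|v\|_1^2$.*

*Proof.* Let $\mu_1\le\mu_2\le\dots$ be the nonzero Galerkin eigenvalues of the Neumann Laplacian on $V$. The min-max principle gives $\mu_j\gtrsim j^{2/d}$, and Lemma 1 gives $\sum\mu_j^{-1}=\int\kappa\lesssim K$. Hence

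$$\int\|k_x\|^2dx=\sum_j\mu_j^{-2}\lesssim\sum_{j\le K}j^{-4/d}+K^{-2/d}K\lesssim K^{1-2/d}.$$

Since $\|k_x\|^2\lesssim\kappa(x)\lesssim K$, it follows that $(\int\|k_x\|^{2d}dx)^{1/d}\lesssim\Gamma$. Now use Hölder's inequality and the embedding $H^1\subset L_{2d/(d-1)}$. □

Define

$$w(x)=\frac{\lambda m}{\lambda m+\kappa(x)},\qquad J_w(v)=\mathbb E\big[w(X)(Y-v(X))^2\big]+\lambda\|\nabla v\|^2 .$$

By Lemma 1, $w\asymp\tau$. Let $u$ minimise $J_w$ in $V$, and put $w_i=w(x_i)$ and $s_i=w_i(y_i-u(x_i))$. The $s_i$ are independent, and

$$\lambda\langle\nabla u,\nabla v\rangle=\mathbb E[s_1v(x_1)],\qquad v\in V. \tag{11}$$

In particular $\mathbb Es_1=0$, $u=\bar u+\mathbb E\Phi s$ and $J_w(u)=\mathbb E[s_1y_1]$.

From $J_w(u)\le J_w(0)\lesssim\tau$ we get $\mathbb E(Y-u(X))^2\lesssim1$. Testing (11) with $u-\bar u$ gives $\|u-\bar u\|_1^2\lesssim\tau^2\,\mathbb E(Y-u(X))^2$. This in turn implies $\operatorname{Var}Y\lesssim\mathbb E(Y-u(X))^2$. Altogether

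$$\mathbb E(Y-u(X))^2\asymp1,\qquad J_w(u)\asymp\tau,\qquad \|u\|_1\lesssim1,\qquad \|u-\bar u\|_1\lesssim\tau. \tag{12}$$

**Proposition 2.** *For all $m$ and $\Lambda$, the minimiser $f=f_\Lambda$ satisfies*

1. $\mathbb E|r-s|_m^2\lesssim\tau^{1+\gamma}m^{-\gamma}$, *and hence* $\mathbb E|r|_m^2\lesssim\tau^{1+\gamma}$;
2. $\mathbb E\|f-u\|\lesssim m^{-\gamma/2}$ *and* $\mathbb E\|\nabla(f-u)\|\lesssim(K/m)^{1/2}$;
3. $\mathbb E|R(f)-J_w(u)|\lesssim\tau m^{-\gamma/2}$.

*Proof.* We show that $s$ nearly solves (3). The diagonal entries of $I+T$ are $1/w_i$, so

$$(I+T)s+\bar u\,\mathbf 1=y+\delta,\qquad (I+T)w=\mathbf 1+\eta,$$

where

$$\delta_i=\frac1{\lambda m}\sum_{j\ne i}s_jk(x_i,x_j)-(u(x_i)-\bar u),\qquad \eta_i=\frac1{\lambda m}\sum_{j\ne i}w_jk(x_i,x_j).$$

Lemma 3 with $v=1+|u|$ gives

$$\mathbb E\big[(s_1^2+w_1^2)\|k_{x_1}\|^2\big]\lesssim\tau^2\Gamma. \tag{13}$$

The function $\varphi=\mathbb E\Phi w$ solves $\lambda\langle\nabla\varphi,\nabla v\rangle=\int\rho w(v-\bar v)$ for $v\in V$, so $\|\varphi\|_1\lesssim\tau$. Given $x_1$, the variables $\delta_1$ and $\eta_1$ have means $-(u(x_1)-\bar u)/m$ and $\frac{m-1}m\varphi(x_1)$, and the sums defining them have independent terms. By (12) and (13),

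$$\mathbb E\delta_1^2\lesssim\tau^2\Gamma/m,\qquad \mathbb E\eta_1^2\lesssim\tau^2(1+\Gamma/m).$$

To meet the constraint in (3), put $\alpha=\sum s_i/\sum w_i$ and $s'=s-\alpha w$. Then $|\alpha|\lesssim|\sum s_i|/(m\tau)$ and $\mathbb E\alpha^2\lesssim1/m$.

Let $\zeta_j=w_jk(x_1,x_j)$, and let $\mathbb E'$ denote expectation given $x_1$. Expanding the product and using $\mathbb E's_j=0$ and the Cauchy–Schwarz inequality, we find

$$\mathbb E'\Big[\Big(\sum_{j\ge2}s_j\Big)^2\Big(\sum_{j\ge2}\zeta_j\Big)^2\Big]\le2m\,\mathbb E'[s_2^2\zeta_2^2]+3m^2\,\mathbb E's_2^2\;\mathbb E'\zeta_2^2+2m^3\,\mathbb E's_2^2\,(\mathbb E'\zeta_2)^2 .$$

Here $\mathbb E'\zeta_2=\lambda\varphi(x_1)$, so by (13) the right side has expectation $\lesssim\tau^4(m^2\Gamma+m^3)$. Also $\mathbb E[s_1^2(\sum_{j\ge2}\zeta_j)^2]\lesssim m^2\tau^4\Gamma$. Hence $\mathbb E[\alpha^2\eta_1^2]\lesssim\tau^2\Gamma/m$. By (10), the vector $\varepsilon=\delta-\alpha\eta$ satisfies

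$$\mathbb E|\varepsilon|_m^2\lesssim\tau^2\Gamma/m\le\tau^{1+\gamma}m^{-\gamma}. \tag{14}$$

We have $(I+T)s'+(\bar u+\alpha)\mathbf 1=y+\varepsilon$. With $z=s'-r$ and $\beta=\bar u+\alpha-\bar f$, subtraction of (3) gives

$$(I+T)z+\beta\mathbf 1=\varepsilon,\qquad (z,\mathbf 1)_m=0. \tag{15}$$

Testing with $z$ yields $|z|_m^2+\lambda\|\nabla\Phi z\|^2\le|\varepsilon|_m^2$. Since $r-s=-z-\alpha w$, the first claim follows.

Testing (15) with $w$ yields $\beta(w,\mathbf 1)_m=(\varepsilon,w)_m-(z,\eta)_m$. Therefore

$$\mathbb E|\beta|\lesssim\tau(\Gamma/m)^{1/2}+\tau\Gamma/m\lesssim m^{-\gamma/2}.$$

Now write

$$f-u=(\alpha-\beta)+(\Phi s-\mathbb E\Phi s)-\alpha\Phi w-\Phi z.$$

By independence the second term has mean square $\lesssim\tau^2\Gamma/m$ in $L_2$, and its gradient has mean square $\lesssim\tau^2K/m$. Likewise $\mathbb E\|\Phi w\|_1^2\lesssim\tau^2(1+K/m)\le1$. Together with $\|\Phi z\|_1\lesssim|\varepsilon|_m$ this proves the second claim.

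Finally, (2), (15) and the symmetry of $T$ give

$$R(f)=(s,y)_m-\alpha(w,y)_m-(\varepsilon,s')_m+(\varepsilon,z)_m .$$

The first term has mean $J_w(u)$ and variance $\lesssim\tau^2/m$, and the second has mean square $\lesssim\tau^2/m$. The last two are bounded using (14) and $\mathbb E|s'|_m^2\lesssim\tau^2$. □

Let $u_*$ minimise $\mathbb E(Y-v(X))^2+\lambda\|\nabla v\|^2$ over $H^1(\Omega)$.

**Theorem 2.** *Assume (R). There is an $m_0$ such that, for all $m\ge m_0$ and all $\Lambda$,*

$$\mathbb ER(f_\Lambda)\asymp\frac m{m+K_\Lambda}.$$

*Let $m\to\infty$, and let $\Lambda$ vary so that it eventually contains any given index. Then*

$$\mathbb E\|f_\Lambda-\bar f_\Lambda\|\to0\iff K_\Lambda/m\to\infty,\qquad \mathbb E\|f_\Lambda-u_*\|\to0\iff K_\Lambda/m\to0 .$$

*In the last case also $\mathbb E\|f_\Lambda-u_*\|_1\to0$.*

*Proof.* The first statement follows from (12) and Proposition 2. By the same proposition it suffices to prove the others for $u$.

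Every subsequence has a further subsequence along which $\tau\to\tau_0$, $w\to w_0$ weak-star in $L_\infty$, and $u\to u_0$ weakly in $H^1$ and strongly in $L_2$. As $\bigcup_lV_l$ is dense in $H^1$, equation (11) gives

$$\lambda\langle\nabla u_0,\nabla v\rangle=\int\rho w_0(f_*-u_0)v,\qquad v\in H^1 .$$

Testing this with $u_0$ and (11) with $u$ shows that the convergence is strong in $H^1$.

If $\tau_0=0$, then $w_0=0$ and $u_0$ is constant. If $\tau_0>0$, then $w_0$ is bounded away from zero. A constant $u_0$ would then equal $f_*$, which is excluded. This proves the first equivalence.

If $\tau_0=1$, then $1-w\lesssim K/m\to0$ and $u_0=u_*$. If $\tau_0<1$, then Lemma 1 gives $\kappa\ge cm$ for some $c>0$ and large $m$, so $\|w_0\|_\infty<1$. The identity $u_0=u_*$ would force $(1-w_0)(f_*-u_*)=0$. Then $u_*=f_*$, and the equation for $u_*$ would give $\nabla f_*=0$, which is again excluded. □

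On an isotropic grid with $d\ge3$, convergence therefore holds as soon as the mean number of data per cell is large compared with $h^2$. Almost all cells may be empty.

## 4 Overfitting and the combination technique

### 4.1 Upper and lower estimates

For upper bounds we rewrite $f_n^{\rm c}$ so that only refinements in a finest direction occur. For $l\ne0$ let $t(l)$ be the first direction with $l_t=|l|_\infty$, and put $D_l=f_l-f_{l-e_{t(l)}}$.

**Lemma 4.** *There are coefficients with $|c_l|\le2^{d-1}$ such that*

$$f_n^{\rm c}=f_{\mathbf p}+\sum_{n-d+2\le|l|_1\le n,\ l\ne0}c_lD_l .$$

*Proof.* Let $\Delta$ be the product of the backward differences in all indices, where terms with a negative index are zero. For a finite downward closed set $\Sigma$ in any dimension, and any family $F_l$,

$$\sum_{l\in\Sigma}\Delta F_l=\sum_{l\in\Sigma}\Big(\sum_{\iota:\ l+\iota\in\Sigma}(-1)^{|\iota|_1}\Big)F_l, \tag{16}$$

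where $\iota$ runs over vectors with entries $0$ and $1$. This gives the familiar formula $f_n^{\rm c}=\sum_{|l|_1\le n}\Delta f_l$. The indices with $|l|_\infty\le p$ contribute $f_{\mathbf p}$.

Group the other indices by $j=|l|_\infty>p$ and $t=t(l)$. The remaining $d-1$ entries $l'$ range over $\{l'\le l^*,\ |l'|_1\le n-j\}$, where $l^*$ has entries $j-1$ before position $t$ and $j$ after it. Apply (16) in these $d-1$ variables to $D_l$. The resulting coefficients are bounded by $2^{d-1}$.

If $|l|_1\le n-d+1$, the condition on $|l'+\iota|_1$ holds for every $\iota$. The coefficient then vanishes unless $l'=l^*$. But $l'=l^*$ implies $|l|_1\ge dp+1\ge n-d+2$. □

Let $N_l$ be the largest number of data points in one cell of the grid of $V_l$, with each point assigned to one cell.

**Lemma 5.** *If $r$ is the residual vector of $f_{l-e_{t(l)}}$, then*

$$\|D_l\|_{RLS}^2\lesssim\frac{q_l}m\,N_l\,|r|_m^2 .$$

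*Proof.* Write $t=t(l)$, $f=f_{l-e_t}$ and $E=(2^{|l|_1}N_l/m)^{1/2}|r|_m$. The inverse inequality on each cell gives $|(r,v)_m|\lesssim E\|v\|$ for $v\in V_l$.

The functional $\ell(v)=(r,v)_m-\lambda\langle\nabla f,\nabla v\rangle$ vanishes on $V_{l-e_t}$, and $\ell(D_l)=\|D_l\|_{RLS}^2$. Let $v$ be $D_l$ minus its nodal interpolant in $V_{l-e_t}$. Then

$$\ell(v)=\ell(D_l),\qquad \|v\|\lesssim2^{-l_t}\|\partial_tD_l\|,\qquad \langle\partial_tf,\partial_tv\rangle=0 .$$

The last identity holds because, on lines in direction $t$, the function $f$ is linear between the coarse nodes and $v$ vanishes at them.

Let $A_j$ be the operator on $V_{l-e_t}$ which represents $\langle\partial_j\cdot,\partial_j\cdot\rangle$ in the $L_2$ product. It is positive semidefinite and acts on the $j$-th tensor factor only. So the $A_j$ commute, and (1) gives

$$\lambda\Big\|\sum_{j\ne t}A_jf\Big\|\le\lambda\Big\|\sum_jA_jf\Big\|\lesssim E .$$

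For $j\ne t$ the spaces $V_l$ and $V_{l-e_t}$ have the same $j$-th factor, so $\langle\partial_jf,\partial_jv\rangle=\langle A_jf,v\rangle$. We conclude that

$$\|D_l\|_{RLS}^2=\ell(v)\lesssim E\|v\|\lesssim E\,2^{-|l|_\infty}\|D_l\|_{RLS}. \qquad\square$$

For lower bounds we use components which the combination cannot cancel. Let

$$Z_l=\{\psi\in V_l:\ \langle\nabla\psi,\nabla v\rangle=0\text{ for all }v\in U_l\}.$$

**Lemma 6.** *One has $\|\nabla f_n^{\rm c}\|^2\gtrsim\sum_{|l|_1=n}\|\nabla Q_lf_l\|^2$. If $r$ is the residual vector of $f_l$, then*

$$\lambda\langle\nabla Q_lf_l,\nabla\psi\rangle=(r,\psi)_m,\qquad \psi\in Z_l .$$

*Proof.* The projection $Q_l$ vanishes on $V_{l'}$ unless $l'\ge l$. Thus $Q_lf_n^{\rm c}=Q_lf_l$ for $|l|_1=n$. Apply (4) to $f_n^{\rm c}$ minus its mean, and then the inverse inequality. The second claim follows from (1), because $f_l-Q_lf_l\in U_l$. □

### 4.2 Fixed data

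**Theorem 3.** *Under (F),*

$$R(f_n^{\rm c})\asymp\begin{cases}n^{-1},&d=2,\\ n^{-2},&d\ge3.\end{cases}$$

*Proof.* Lemma 5, Theorem 1 and (5) give

$$\|D_l\|_{RLS}\lesssim q_l^{1/2}/K_l\asymp2^{-(a+\sigma)/2}/(1+b).$$

Since $|l|_1\le a+2b+3\sigma$, the indices in Lemma 4 satisfy $1/(1+b)\lesssim(1+a+\sigma)/n$. At most $O((1+\sigma)^d)$ of them share the same $a$ and $\sigma$. Hence $\|f_n^{\rm c}-f_{\mathbf p}\|_{RLS}\lesssim1/n$, and

$$1/K_n^{\rm s}\lesssim R(f_n^{\rm s})\le R(f_n^{\rm c})\lesssim1/K_n^{\rm s}+n^{-2}.$$

By (7) it remains to show $R(f_n^{\rm c})\gtrsim n^{-2}$ for large $n$.

Take $l=(\lceil n/2\rceil,\lfloor n/2\rfloor,0,\dots,0)$. Then $K_l\asymp n$, so by Theorem 1 some residual of $f_l$ satisfies $|r_i|\gtrsim1/n$. We construct a test function in $Z_l$ which depends on the first two variables only and detects this residual.

Scale the two-dimensional grid to $\mathbb Z^2$, and represent nodal values $\psi_j$ by $\hat\psi(\theta)=\sum_j\psi_je^{-\mathrm ij\cdot\theta}$. With $\varsigma=2^{l_1-l_2}\in\{1,2\}$, the stiffness operator has the symbol

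$$A(\theta)=M(\theta_1)M(\theta_2)\big(\varsigma L(\theta_1)+\varsigma^{-1}L(\theta_2)\big).$$

This trigonometric polynomial vanishes only on $2\pi\mathbb Z^2$. Let $S(\theta)=(1-e^{-\mathrm i\theta_1})^2(1-e^{-\mathrm i\theta_2})^2$, the symbol of the stencil $(1,-2,1)\otimes(1,-2,1)$ on $\{0,1,2\}^2$. This stencil and its translates by $2\mathbb Z^2$ annihilate every function which is coarse in one of the two directions. Define a compactly supported piecewise bilinear function $\psi$ by

$$\hat\psi(\theta)=S(\theta)\prod_{\iota\in\{0,1\}^2\setminus\{0\}}A(\theta+\pi\iota).$$

Then $A\hat\psi$ is $S$ times a polynomial which is $\pi$-periodic in both variables. So it represents a finite combination of even translates of the stencil. Every even translate of $\psi$ supported inside the square therefore gives an element of $Z_l$.

We claim that for every $\xi\in[0,2]^2$ there is a $j\in2\mathbb Z^2$ with $\psi(\xi+j)\ne0$. The sequence $(\psi(\xi+j))_{j\in\mathbb Z^2}$ has the transform $\hat\psi B_\xi$, where $B_\xi$ is the transform of the sampled hat function and $B_\xi(0)=1$. If the claim failed, we would have

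$$\sum_{\iota\in\{0,1\}^2}\frac{SB_\xi}{A}(\theta+\pi\iota)=0$$

for small $\theta\ne0$. The three terms with $\iota\ne0$ are analytic at the origin, so the fourth would extend analytically too. But its leading homogeneous part is $\theta_1^2\theta_2^2/(\varsigma\theta_1^2+\varsigma^{-1}\theta_2^2)$, which is not a polynomial. This proves the claim.

By compactness, $\max_{j\in2\mathbb Z^2}|\psi(\xi+j)|$ is bounded away from zero. For large $n$ we thus obtain $\psi_i\in Z_l$ with $|\psi_i(x_i)|\gtrsim1$ which vanishes at the other data points. The Dirichlet energy is scale invariant in two dimensions, so $\|\nabla\psi_i\|\lesssim1$. Lemma 6 gives $\|\nabla f_n^{\rm c}\|\gtrsim|r_i|\gtrsim1/n$. □

For $d\ge3$ the quotient $R(f_n^{\rm c})/R(f_n^{\rm s})$ is therefore of order $2^{n(1-2/d)}n^{-2}$. Both residuals still tend to zero. This changes when the sample grows with the level.

### 4.3 Growing data sets

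**Theorem 4.** *Assume (R).*

1. *If $d\le3$, then $\sup_{m,n}\mathbb ER(f_n^{\rm c})<\infty$.*
2. *If $d\ge4$, then $\mathbb ER(f_n^{\rm c})\lesssim n^{2d-7}$. If moreover $n\to\infty$ and $n^{-1}\log_2m\to\vartheta\in(\frac13,1-\frac2d)$, there is a $c>0$ such that*
$$\mathbb P\big(R(f_n^{\rm c})\ge c\,n^{d-4}\log n\big)\to1 .$$
3. *In every dimension, if $n\to\infty$ and $K_n^{\rm s}/m\to0$, then $\|f_n^{\rm c}-u_*\|_1\to0$ in probability.*

*Proof. Upper bounds.* The number of ordered $d$-tuples of distinct data points sharing a cell is at least $(N_l-d)_+^d$. Its expectation is $\lesssim m^d2^{-(d-1)|l|_1}$, so

$$\mathbb E(N_l-d)_+\lesssim m\,2^{-(1-1/d)|l|_1}.$$

By (2) we have $N_l|r|_m^2\lesssim|r|_m^2+(N_l-d)_+$. Lemma 5, Proposition 2 and (5) then give

$$\big(\mathbb E\|D_l\|_{RLS}^2\big)^{1/2}\lesssim\Big(\frac{q_l}m\Big)^{1/2}\min\Big(1,\frac m{K_l}\Big)^{(1+\gamma)/2}+2^{-|l|_\infty/2}. \tag{17}$$

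We sum this over the indices of Lemma 4. By (6) the last terms add up to $O(2^{-n/(2d)})$. For the first terms put $H(x)=\min(x^{1/2},x^{-\gamma/2})$, and note that $\sum_{\sigma\in\mathbb Z}H(2^\sigma x)$ is bounded uniformly in $x>0$.

Let $d\le3$. Since $K_l\gtrsim2^\sigma$, the first term of (17) is $\lesssim2^{-a/2}H(2^\sigma/m)$. The numbers $|l|_1$, $a$ and $\sigma$ determine $l$ up to the order of its entries. The sum is therefore bounded.

Let $d\ge4$. By (5) the first term is

$$\lesssim2^{-a/2}(1+b)^{-1/2}H\big((1+b)2^\sigma/m\big).$$

The numbers $|l|_1$, $a$, $b$ and $\sigma$ determine the three largest entries and the sum of the others. So they are shared by $O(n^{d-4})$ indices. Summation over $a$, $\sigma$ and $b\le n$ gives $O(n^{d-7/2})$.

Both upper bounds now follow from Minkowski's inequality, (2) and

$$R(f_n^{\rm c})^{1/2}\le R(f_{\mathbf p})^{1/2}+\|f_n^{\rm c}-f_{\mathbf p}\|_{RLS}.$$

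*Convergence.* Put $v=f_n^{\rm c}-f_{\mathbf p}$. Bounding the minimum in (17) by one and using (6), we get

$$\mathbb E\|v\|_{RLS}^2\lesssim2^{n(1-2/d)}/m+2^{-n/d}\to0.$$

With the operator $\Phi$ of $V_n^{\rm s}$ we have $\bar v=(v,\mathbf 1)_m-\lambda\langle\nabla\Phi\mathbf 1,\nabla v\rangle$ and $\mathbb E\|\nabla\Phi\mathbf 1\|^2\lesssim1+K_n^{\rm s}/m$. Hence $\|v\|_1\to0$ in probability. Theorem 2, applied to $f_{\mathbf p}$, proves the third statement.

*Divergence.* Constants may now depend on $\vartheta$, and $n$ is large.

*Step 1: many partial grids lie at the overfitting threshold.* For each integer $1\le b\le\sqrt n$ put

$$\sigma=\lfloor\log_2(m/b)\rfloor,\qquad l_1=\Big\lceil\frac{n-\sigma}2\Big\rceil,\qquad l_2=\Big\lfloor\frac{n-\sigma}2\Big\rfloor,\qquad l_3=l_2-b .$$

Choose integers $l_4,\dots,l_d\in[\sqrt n,l_3]$ with sum $\sigma-l_3$ in all possible ways. Call the resulting set of indices $\mathcal L_n$.

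Uniformly in $b$ we have $l_3/n\to(1-\vartheta)/2$. The prescribed mean of the $d-3$ free entries, divided by $n$, tends to $(3\vartheta-1)/(2d-6)$. This lies strictly between $0$ and $(1-\vartheta)/2$, because $\frac13<\vartheta<1-\frac2d$. So there are $\gtrsim n^{d-4}$ choices for each $b$. Each has $|l|_1=n$ and, by (5), $K_l\asymp m$ and $q_l\asymp m/b$. Thus

$$\sum_{l\in\mathcal L_n}\frac{q_l}m\gtrsim n^{d-4}\log n. \tag{18}$$

*Step 2: local test functions.* Fix a power of two $P\ge2$ with $(P-1)^d>(P+1)^d-(P/2)^d$. For $l\in\mathcal L_n$ partition $\Omega$ into boxes $B$ with $P$ cells in each direction.

The functions of $V_l$ which vanish outside the interior of $B$ form a space of dimension $(P-1)^d$. For a function in $U_l$, the product of the second differences in all directions vanishes at each of the $(P/2)^d$ nodes of $B$ whose indices are all odd. These conditions are independent, since each involves only one such node. The restrictions of $U_l$ to $B$ therefore have dimension at most $(P+1)^d-(P/2)^d$.

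It follows that there is a nonzero $\psi_B\in Z_l$ supported in $B$. Normalise it by $\|\psi_B\|^2=|B|=P^d2^{-n}$. The inverse inequalities give $|\psi_B|\lesssim1$ and $\|\nabla\psi_B\|^2\lesssim1/q_l$. So $\Psi=\sum_B\psi_B^2$ is bounded and has mean one on every box.

Let $I_i=1$ if $x_i$ is the only data point in its box, and $I_i=0$ otherwise. The gradients of the $\psi_B$ are mutually orthogonal. Bessel's inequality and Lemma 6 give

$$\|\nabla Q_lf_l\|^2\gtrsim q_l\sum_B(r,\psi_B)_m^2\ge\frac{q_l}m\,\Xi_l,\qquad \Xi_l=\frac1m\sum_iI_i\,r_i^2\,\Psi(x_i), \tag{19}$$

where $r$ is the residual vector of $f_l$.

*Step 3: $\Xi_l$ stays away from zero.* Let $u$ and $s$ be as in Section 3.4 for the space $V_l$. Since $K_l\asymp m$, we have $w\asymp1$ and

$$\mathbb E[s_1^2\Psi(x_1)]\gtrsim\int F_u\Psi,\qquad F_u(x)=\rho(x)\,\mathbb E[(Y-u(x))^2\mid X=x].$$

By (12) and Rellich's theorem, all the $F_u$ lie in one compact subset of $L_1$. The diameters of the boxes tend to zero, so the boxwise averages of $F_u$ approximate $F_u$ in $L_1$ uniformly over this set. As $\Psi$ is bounded and has mean one on each box, (12) gives

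$$\int F_u\Psi=\int F_u+o(1)\gtrsim1,$$

uniformly in $l\in\mathcal L_n$.

The independent variables $s_i^2\Psi(x_i)$ have uniformly bounded moments of order $d/(d-1)$, by the Sobolev embedding. So their average differs from its mean by $o(1)$ in probability, uniformly in $l$. Inserting the factors $I_i$ changes this average by $O(m2^{-n})=o(1)$ in expectation. Replacing $s$ by $r$ then changes its square root by $O(|r-s|_m)$, which tends to zero uniformly by Proposition 2. Hence there is a $c_1>0$ with

$$\sup_{l\in\mathcal L_n}\mathbb P(\Xi_l<c_1)\to0 .$$

By Markov's inequality, the indices with $\Xi_l\ge c_1$ carry at least half of the sum in (18), with probability tending to one. On this event (19) and Lemma 6 give $\|\nabla f_n^{\rm c}\|^2\gtrsim n^{d-4}\log n$. □

The sampling term in the error bound conjectured in [9, (7)] tends to zero only if $m\gg n^{d-1}2^n$. The third statement shows that $m\gg2^{n(1-2/d)}$ suffices for convergence when $d\ge3$, and $m\gg n$ when $d=2$.

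### 4.4 Optimised coefficients

The optimised combination technique [12, 13] selects from the span of the $f_l$, $n-d<|l|_1\le n$, the element $f_n^{\rm o}$ closest to $f_n^{\rm s}$ in $\|\cdot\|_{RLS}$.

**Proposition 3.** *Under (F) one has $R(f_n^{\rm o})\asymp R(f_n^{\rm s})\asymp1/K_n^{\rm s}$. Under (R), for $m\ge m_0$,*

$$\mathbb ER(f_n^{\rm o})\asymp\mathbb ER(f_n^{\rm s})\asymp\frac m{m+K_n^{\rm s}} .$$

*Proof.* On $V_n^{\rm s}$ we have $R(v)=R(f_n^{\rm s})+\|v-f_n^{\rm s}\|_{RLS}^2$, so $f_n^{\rm o}$ minimises $R$ on the span. This span contains $f_{\mathbf p}$. Hence $R(f_n^{\rm s})\le R(f_n^{\rm o})\le R(f_{\mathbf p})$. Apply Theorems 1 and 2 together with (7). □

In the range where Theorem 4 proves divergence, the optimised combination of the same partial solutions has an expected residual which tends to zero exponentially in $n$.

## 5 Conclusions

Overfitting with a gradient penalty is governed by $K_\Lambda$, which can be much smaller than the number of grid points. The partial grids of the combination technique have about equally many cells, but their values of $K_l$ range from order one to order $K_n^{\rm s}$. For fixed data, the grids which are fine in just two directions limit the decay of the residual to $n^{-2}$. For growing data, the grids with $K_l\asymp m$ leave spikes on their finest scale which the combination does not cancel. The total energy is bounded in expectation for $d\le3$ and can be unbounded for $d\ge4$.

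All estimates are for fixed $\lambda$, and we have not tracked the constants as $\lambda\to0$. The divergence is proved for the gradient, and hence for $R$, but not for the $L_2$ norm. For $d\ge4$ the growth of $\sup_m\mathbb ER(f_n^{\rm c})$ lies between $n^{d-4}\log n$ and $n^{2d-7}$, and its exact order remains open.
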